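\documentclass[12pt,letterpaper]{amsart}
\usepackage[margin=1.0in]{geometry}
\usepackage{amssymb,mathtools,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\BDQ}{\mathrm{BDQ}}
\newcommand{\wW}{\widetilde W}
\newcommand{\wPhi}{\widetilde\Phi}
\newcommand{\eqd}{\overset{d}{=}}

\begin{document}
\title[Quantization at the precision of the activations]{Post-training Quantization for Arbitrary Neural Networks at the Precision of Their Activations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Most guarantees for post-training quantization control the square error of a single layer, while the quantity of interest is the accuracy of the whole network. We prove an exact guarantee for the whole network at a constant number of bits per weight. As a benchmark, perturb the input and the output of every weight matrix by the Gaussian noise of an ideal $b$-bit quantizer. We construct a randomized, data-free, polynomial-time weight quantizer for which the quantized network, run without any noise, has exactly the output distribution of this benchmark on every input. Its cost approaches $b+\frac14\log_2e\approx b+0.361$ bits per weight in wide layers. The depth, the nonlinearities and the data are arbitrary, and the weights enter the cost only through a lower-order term that is doubly logarithmic in their singular values. The method quantizes the Householder vectors of a bidiagonalization, and its backward error is exactly Gaussian. We also show that the constant $\frac14\log_2 e$ is optimal as $b\to\infty$.
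\end{abstract}
\maketitle

\section{Introduction}
The cost of deploying a large neural network is driven by the storage and movement of its weights. Post-training quantization reduces this cost by replacing the weights of a trained network with short descriptions. Experiments show that a few bits per weight often preserve nearly all of the accuracy, even in very deep networks \cite{ZZS,OPTQ}. One would like a theorem to that effect which applies to any trained network and to unseen data.

Such a theorem needs a reference point, because a network may be arbitrarily sensitive to perturbations. We use one that can be measured by forward passes alone, namely the behavior of the network when noise is added to its activations. This leads to the following question. \emph{If a network works with $b$-bit activations, how many bits do its weights need?}

Activation noise is proportional to the vector passing through the network. The error caused by rounding the entries of a matrix is proportional to the norm of the matrix, in every direction. The second kind of error can be far more harmful than the first (Remark~\ref{rem:entrywise}). We show that, nevertheless, the weights need only about a third of a bit more than the activations.

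\subsection{Related Work}
Lybrand and Saab \cite{LS} and Zhang, Zhou and Saab \cite{ZZS} analyzed greedy path-following quantization (GPFQ). For one layer with $N_0$ inputs and $m$ random calibration samples, they bound the relative square error by a multiple of $m\log N_0/N_0$. The paper \cite{ZZS}, which is our starting point, evaluates the accuracy of entire networks experimentally. Layerwise bounds for OPTQ \cite{OPTQ} and its variants appear in \cite{QuIP,ZZCS}. For one layer with Gaussian weights and a quadratic distortion, Lifar et al.\ \cite{WaterSIC} come within $0.255$ bit of the information-theoretic limit at high rate. Harbuzova et al.\ \cite{HOP} show that a universal codebook can come within $0.11$ bit.

Results for several layers require more. Zhang and Saab \cite{SPFQ} bound the error on the calibration data by quantities that compound with depth, and obtain about $\log\log N$ bits per weight for networks of width $N$ with Gaussian weights. Guo \cite{Guo} compares layerwise schemes under stochastic assumptions. The analyses in \cite{DiscQuant,HIGGS} concern first- or second-order expansions of the loss. Arora et al.\ \cite{AGNZ} proposed noise stability as the reason that networks are compressible. Their bounds depend on the depth and on several cushion and smoothness parameters.

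Closest in spirit are Hinton and van Camp \cite{HvC} and Havasi et al.\ \cite{HPH}, who describe a network by a random sample from a distribution over weights. There the network is trained to tolerate independent noise in its \emph{weights}, and the cost is a relative entropy that depends on the network. We assume only the activation noise model and bound the cost for every network.

Our proofs use several known ideas. Quantizers with a prescribed error distribution come from \cite{LEG,AT,HL}. Exchanging Gaussian weight noise for activation noise is the local reparameterization of \cite{KSW}. Bidiagonalization is due to Golub and Kahan \cite{GK}, and the backward view of rounding errors to Wilkinson \cite{Wil}. Exposing a Gaussian matrix one direction at a time is standard; see \cite{Sil,Lu}.

\subsection{Contribution}
Let $\Phi$ be a network, and let $\Phi_\sigma$ be the same network with Gaussian noise of relative size $\sigma\in(0,1]$ added before and after every weight matrix. Throughout the paper,
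\begin{equation}\label{eq:b}
b:=\tfrac12\log_2(1+\sigma^{-2}),\qquad c_*:=\tfrac14\log_2e=0.3606\ldots
\end{equation}
As explained in Section~\ref{sec:noise}, $b$ is the number of bits per activation that corresponds to this noise. We make three contributions.

\textbf{1.} We introduce \emph{bidiagonal quantization} (BDQ). For every matrix $W\in\R^{n\times N}$, its output satisfies
\begin{equation}\label{eq:law}
\wW\eqd\Bigl(I_n+\frac{\sigma}{\sqrt n}G\Bigr)\,W\,\Bigl(I_N+\frac{\sigma}{\sqrt N}G'\Bigr),
\end{equation}
where $G,G'$ are independent standard Gaussian matrices (Theorem~\ref{thm:law}). It uses $b+c_*+o(1)$ bits per weight on average. A version based on dithered scalar rounding uses about half a bit more, for instance $3.9+o(1)$ bits when $b=3$ (Theorem~\ref{thm:rate}).

\textbf{2.} We deduce that the quantized network satisfies
\[
\wPhi(x)\eqd\Phi_\sigma(x)\qquad\text{for every input }x
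\]
(Theorem~\ref{thm:net}). Hence, for every data distribution, the expected accuracy of $\wPhi$ equals the accuracy of $\Phi_\sigma$. Since this is an identity, no error term accumulates over the layers.

\textbf{3.} We prove that the rate is optimal. A weight quantizer whose mean square error is at most that of the noisy layer, for every input and in every direction, needs $b+c_*-O(1/b)$ bits per weight on large square matrices (Theorem~\ref{thm:sharp}). Matching only the average error, by any compression method, needs $b-\frac12-O(4^{-b})$ bits (Theorem~\ref{thm:robust}).

Our guarantee is relative to $\Phi_\sigma$, so it is informative for networks that tolerate activation noise. BDQ stores a matrix in factored form rather than over a fixed alphabet. It uses no calibration data, and calibrated methods can have smaller error on low-dimensional data. We report no experiments.

\section{Preliminaries}
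This section fixes the notation, the noise model and the meaning of a code. It then describes the algorithm.

\subsection{Notation}
We write $C$ for positive absolute constants and $s\lesssim t$ for $s\le Ct$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, $\|\cdot\|_F$ the Frobenius norm, and $\eqd$ equality in distribution. The vectors $g,g'$ and matrices $G,G',G''$ have independent $\N(0,1)$ entries. Logarithms, differential entropy $h$, mutual information $I$ and relative entropy $\KL$ are in natural units unless a base is shown. We use their standard properties freely \cite{CT}. Running times count exact arithmetic operations and random draws.

An $L$-layer network is a map
\begin{equation}\label{eq:net}
\Phi=\varphi^{(L)}\circ W^{(L)}\circ\cdots\circ\varphi^{(1)}\circ W^{(1)}.
\end{equation}
The $W^{(i)}$ are the matrices to be quantized. The $\varphi^{(i)}$ are arbitrary measurable maps, which may include biases, pooling and normalization.

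A \emph{code} consists of an encoder and a decoder that share a random table $\omega$, independent of the object being encoded. This is the usual convention for subtractive dither; in an implementation, $\omega$ would be generated from a seed. The encoder may also use private randomness. For each $\omega$ the possible messages form a prefix-free set of binary strings, and the cost of the code is the expected message length.

\subsection{Activation Noise}\label{sec:noise}
For $z\in\R^n$ let
\[
\mathcal T_\sigma(z):=z+\frac{\sigma\|z\|}{\sqrt n}\,g .
\]
This is an unbiased perturbation with relative mean square error $\sigma^2$. By Lemma~\ref{lem:Q} below, a code with $b+o(1)$ bits per coordinate produces exactly this perturbation. No unbiased quantizer with this error can use fewer than $b$ bits on Gaussian vectors. Indeed, dividing its output by $1+\sigma^2$ gives relative error $4^{-b}$, which is Shannon's limit at rate $b$. So $\mathcal T_\sigma$ is an ideal unbiased $b$-bit quantizer.

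The noisy network $\Phi_\sigma$ is obtained from \eqref{eq:net} by replacing each $W^{(i)}$ with $\mathcal T_\sigma\circ W^{(i)}\circ\mathcal T_\sigma$, with independent noise at all $2L$ places.

We will need the second moments of the right side of \eqref{eq:law}. Its deviation $\Delta$ from $W$ is a sum of three uncorrelated terms, proportional to $GW$, $WG'$ and $GWG'$. Hence, for unit vectors $u$ and $x$,
\begin{equation}\label{eq:second}
\E\langle u,\Delta x\rangle^2=\frac{\sigma^2}{n}\|Wx\|^2+\frac{\sigma^2}{N}\|W^\top u\|^2+\frac{\sigma^4}{nN}\|W\|_F^2 .
\end{equation}
In particular, $\E\|\Delta\|_F^2=(2\sigma^2+\sigma^4)\|W\|_F^2$.

The basic subroutine is a vector quantizer with Gaussian error. It is assembled from known constructions in Appendix~\ref{app:lemmata}.

\begin{lemma}\label{lem:Q}
Fix integers $1\le d\le\nu\le n$ with $n\ge2$. There is a code which, given $z\in\R^d$ and $\lambda\ge0$ with $\|z\|\le\lambda\sqrt\nu/\sigma$, lets the decoder output a vector
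\[
\Q(z,\lambda)\sim\N(z,\lambda^2I_d).
\]
If $\lambda=0$, the message is one bit. Otherwise it consists of the integer $\lfloor n\log_2\lambda\rfloor$, called the exponent, and of further bits. Their expected number satisfies one of the following bounds, depending on the version used.
\begin{enumerate}
\item[(a)] With blocks of length $\ell\in\{2,\dots,n\}$, it is at most
\[
d\Bigl(b+\frac12\log_2\frac\nu d\Bigr)+Cn\,\frac{\log(\ell(b+1))}{\ell}.
\]
\item[(b)] With dithered scalar rounding, it is at most
\[
d\Bigl(\frac12\log_2(4^b+1)+\frac12\log_2\frac\nu d+0.521\Bigr)+C .
\]
\end{enumerate}
Encoding and decoding take $O(n)$ expected operations, with a constant depending on $b$ and $\ell$.
\end{lemma}

\subsection{BDQ}
Bidiagonalization describes a matrix by its first column, then by the first row of what remains after a reflection, and so on. BDQ produces these vectors for the matrix in \eqref{eq:law} without drawing $G$ and $G'$ beforehand. Each vector is obtained from $\Q$, and its quantization error is declared to be a part of $G$ or $G'$. The later steps are conditioned on that choice. Thus, as in GPFQ, each step takes the earlier errors into account.

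A \emph{state} is a tuple $\St=(\bar A,\alpha,p,K,\bar B,\beta)$, where $\alpha,\beta>0$ and
\[
\bar A\in\R^{d\times a},\qquad p\in\R^a,\qquad K\in\R^{a\times a'},\qquad \bar B\in\R^{a'\times d'} ,
\]
with $d\ge1$ and $d'\ge0$. It represents the random $d\times(d'+1)$ matrix
\begin{equation}\label{eq:state}
M(\St):=A\,[\,p\mid KB\,],\qquad A=\bar A+\alpha G,\qquad B=\bar B+\beta G'.
\end{equation}
For $y\in\R^d$, let $H(y)$ be a Householder reflection that maps $y$ to a multiple of $e_1$, chosen by a fixed rule, with $H(0)=I$. It is symmetric and orthogonal.

\medskip
\noindent\textbf{Algorithm 1.} The procedure $\BDQ(\St)$.
\begin{enumerate}
\item Send $y:=\Q(\bar Ap,\alpha\|p\|)$, using a fresh part of the table $\omega$. If $d'=0$, return $y$.
\item Set $H:=H(y)$ and $p^+:=p/\|p\|^2$. Let the columns of $V$ be an orthonormal basis of $p^\perp$. If $p=0$, take $p^+:=0$ and $V:=I$.
\item Let $c^\top$ be the first row of $H\bar AV$, and let $\bar A_1$ consist of its other rows. Draw $\xi:=c+\alpha g$ privately and set
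\[
q:=K^\top\bigl((Hy)_1\,p^++V\xi\bigr).
\]
\item Set $\St':=(\bar B^\top,\beta,q,K^\top V,\bar A_1^\top,\alpha)$ and return $[\,y\mid H\cdot\BDQ(\St')^\top\,]$.
\end{enumerate}
\medskip

The returned matrix is a function of the transmitted vectors $y$ alone, so the decoder can form it. It never sees the states.

To quantize $W\in\R^{n\times N}$ we may assume $n\ge N$, because \eqref{eq:law} is preserved by transposition. We also assume $n\ge2$. The encoder draws $g\in\R^N$ privately and sets $\wW:=\BDQ(\St_0)$, where
\begin{equation}\label{eq:init}
\St_0:=\Bigl(I_n,\ \frac\sigma{\sqrt n},\ W\Bigl(e_1+\frac{\sigma}{\sqrt N}g\Bigr),\ W,\ [\,e_2,\dots,e_N\,],\ \frac\sigma{\sqrt N}\Bigr).
\end{equation}
The successive states represent matrices of sizes $n\times N$, $(N-1)\times n$, $(n-1)\times(N-1)$, and so on, down to $(n-N+1)\times1$. Hence $2N-1$ vectors are sent. Writing $\alpha=\sigma/\sqrt\nu$ in each state, their lengths are
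\begin{equation}\label{eq:lengths}
d=n,n-1,\dots,n-N+1\ \ \text{with }\nu=n,\qquad d=N-1,\dots,1\ \ \text{with }\nu=N.
\end{equation}
These lengths sum to $nN$, so one coordinate is sent per weight.

If $V$ is taken from a Householder reflection, encoding costs $O(n^2N)$ operations. The dense matrix $\wW$ is not needed at inference. Indeed, $M=[\,y\mid HM_1^\top]$ satisfies
\[
M\binom{x_1}{x'}=x_1y+HM_1^\top x',\qquad M^\top u=\binom{\langle y,u\rangle}{M_1Hu},
\]
so $\wW$ and $\wW^\top$ can be applied to a vector in $O(nN)$ operations.

\section{Theoretical Results for BDQ}
We first treat one matrix and then pass to networks.

\subsection{A Single Layer}
The first result identifies the backward error of the algorithm.

\begin{theorem}[Law of the quantized weights]\label{thm:law}
For every $W\in\R^{n\times N}$, the output $\wW$ of BDQ satisfies \eqref{eq:law}.
\end{theorem}

\begin{proof}
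The matrices $\bar A$ and $\bar B$ in \eqref{eq:init} have norm at most one. Step 4 preserves this property, since $\bar A_1$ is a submatrix of $H\bar AV$. With $\lambda=\alpha\|p\|$ we therefore have $\|\bar Ap\|\le\|p\|=\lambda\sqrt\nu/\sigma$, and Lemma~\ref{lem:Q} applies at every step.

We claim that $\BDQ(\St)\eqd M(\St)$ for every fixed state that can occur. We use induction on $d+d'$, which drops by one from $\St$ to $\St'$. The first column of $M(\St)$ is
\[
Ap\sim\N(\bar Ap,\alpha^2\|p\|^2I_d).
\]
This is the law of $y$ in Step 1, which settles the case $d'=0$.

Let $d'\ge1$, and condition on $Ap=y$. Since $V^\top p=0$ and $V^\top V=I$, the matrix $GV$ is standard Gaussian and independent of $Gp$. The orthogonal matrix $H$ depends only on $y$, so $HGV$ is conditionally standard Gaussian. Thus
\[
HAV=\begin{pmatrix}\xi^\top\\ A_1\end{pmatrix},\qquad \xi\sim\N(c,\alpha^2I),\qquad A_1=\bar A_1+\alpha G'',
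\]
where $\xi$, $A_1$ and $B$ are conditionally independent. In particular, $\xi$ has the law used in Step 3.

We have $I=p(p^+)^\top+VV^\top$ and $Hy=(Hy)_1e_1$. Therefore
\[
HAK=(Hy)_1e_1(p^+)^\top K+(HAV)V^\top K=\begin{pmatrix}q^\top\\ A_1V^\top K\end{pmatrix}.
\]
Multiplying by $B$ and transposing gives
\[
M_1:=(HAKB)^\top=B^\top[\,q\mid (K^\top V)A_1^\top\,].
\]
Given $y$ and $\xi$, this matrix has the law of $M(\St')$. By induction it has the law of $\BDQ(\St')$. Since $H^2=I$, we have $M(\St)=[\,y\mid HM_1^\top]$, which is the formula in Step 4. The claim follows.

Finally, average over $g$ in \eqref{eq:init}. Then $M(\St_0)$ is the right side of \eqref{eq:law}, with $g$ as the first column of $G'$.
\end{proof}

\begin{theorem}[Number of bits]\label{thm:rate}
Let $n\ge N$, and suppose that the singular values of $W\in\R^{n\times N}$ lie in $[1/\kappa,\kappa]$, where $\kappa\ge3$. Put
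\[
\eta:=\frac{\log n+\log\log(\kappa/\sigma)}{n}.
\]
With blocks of length $\ell\in\{2,\dots,n\}$, the expected number of bits per weight used by BDQ, exponents included, is at most
\begin{equation}\label{eq:rate}
b+c_*+C\,\frac{\log(\ell(b+1))}{\ell}+C\eta .
\end{equation}
With scalar rounding it is at most $\frac12\log_2(4^b+1)+0.882+C\eta$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:Q} conditionally on each state, and sum over the pairs $(d,\nu)$ in \eqref{eq:lengths}. The lengths $d$ sum to $nN$, so the main task is to bound $\sum d\log(\nu/d)$.

The function $f(u)=u\log(1/u)$ is concave and nonnegative on $[0,1]$, and $f(1)=0$. Put $w=1-N/\nu$. The trapezoidal rule underestimates the integral of a concave function, so
\[
\sum_{d=\nu-N+1}^{\nu}d\log\frac\nu d\le\nu^2\int_w^1f(u)\,du
=\nu^2\Bigl(\frac{1-w^2}{4}+\frac{w^2}{2}\log w\Bigr)\le\frac{2\nu N-N^2}{4}.
\]
Adding the cases $\nu=n$ and $\nu=N$ gives $nN/2$. Hence
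\[
\sum_{(d,\nu)}\frac d2\log_2\frac\nu d\le c_*\,nN .
\]
There are fewer than $2N$ steps, so the last term in Lemma~\ref{lem:Q}(a) contributes at most $C\ell^{-1}\log(\ell(b+1))$ bits per weight. By Lemma~\ref{lem:exp}, each exponent costs at most $Cn\eta$ bits in expectation, and together they contribute at most $C\eta$ bits per weight. This proves \eqref{eq:rate}. The scalar case follows in the same way, because $c_*+0.521<0.882$.
\end{proof}

Thus, for each $\varepsilon>0$, a fixed block length gives $b+c_*+\varepsilon$ bits per weight in all sufficiently wide layers. This holds even when $\kappa$ is as large as $\exp(\exp(\sqrt n))$.

\begin{remark}\label{rem:entrywise}
Rounding the entries of $W$ independently can require twice as many bits. Let $P$ be an orthogonal projection of rank $N/2$ in $\R^N$, let $W=P+\sigma(I-P)$, and let $x\in\ker P$ be a unit vector. By \eqref{eq:second}, the noisy layer has $\E\|(I-P)\Delta x\|^2\le\frac32\sigma^4$. Independent centered errors of variance $\tau^2\|W\|_F^2/N^2$ in the entries give at least $\tau^2/4$ for the same quantity. Matching the noisy layer therefore requires $\tau\lesssim\sigma^2$, which is a relative precision of about $2b$ bits.
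\end{remark}

\subsection{Deep Networks}
We now obtain the main result.

\begin{theorem}[Entire networks]\label{thm:net}
Let $\Phi$ be any network of the form \eqref{eq:net}. Let $\wPhi$ be obtained by applying BDQ independently to its weight matrices, at the cost given in Theorem~\ref{thm:rate}. Then $\wPhi(x)\eqd\Phi_\sigma(x)$ for every input $x$. Consequently, for every distribution $\mathcal D$ of labeled examples $(x,t)$ and every measurable loss $\mathcal L\ge0$,
\begin{equation}\label{eq:risk}
\E\,\E_{(x,t)\sim\mathcal D}\,\mathcal L(\wPhi(x),t)=\E\,\E_{(x,t)\sim\mathcal D}\,\mathcal L(\Phi_\sigma(x),t).
\end{equation}
The outer expectation is over the quantizer on the left and over the noise on the right.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:law}, we may replace each quantized matrix with $A^{(i)}W^{(i)}B^{(i)}$, where the $2L$ outer factors are independent and of the form $I_\nu+\sigma G/\sqrt\nu$. Follow $x$ through this network. The vector $z$ that reaches a given factor depends only on the earlier factors. Conditionally on them, $Gz\sim\N(0,\|z\|^2I_\nu)$, so the factor acts on $z$ as $\mathcal T_\sigma$ does. Induction over the factors gives $\wPhi(x)\eqd\Phi_\sigma(x)$. Tonelli's theorem gives \eqref{eq:risk}.
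\end{proof}

For the zero-one loss, \eqref{eq:risk} says that the expected drop in top-1 or top-5 accuracy equals the drop caused by activation noise. Once its message and table are fixed, $\wPhi$ is an ordinary deterministic network. If the noise changes a fraction $\varepsilon$ of the predictions of $\Phi$, then by Markov's inequality $\wPhi$ changes at most $2\varepsilon$ of them with probability at least $1/2$. The proof also permits skip connections, since it only needs each matrix to be applied once in a forward pass.

Wide networks have a further property. Their quantized outputs concentrate around the smoothed network $\bar\Phi(x):=\E\Phi_\sigma(x)$, with a square error that decays linearly in the width, as in the single-layer bounds of \cite{LS,ZZS}.

\begin{corollary}\label{cor:width}
Suppose that both dimensions of every $W^{(i)}$ are at least $N$, that every $\varphi^{(i)}$ is $1$-Lipschitz with $\varphi^{(i)}(0)=0$, and that $\varphi^{(L)}$ takes values in $\R^k$. Then for every $x$,
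\[
\E\|\wPhi(x)-\bar\Phi(x)\|^2\le\frac{2Lk\sigma^2}{N}\,(1+\sigma)^{4L}\,\|x\|^2\prod_{i=1}^L\|W^{(i)}\|^2 .
\]
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:net}, it suffices to treat $\Phi_\sigma(x)$. Let $g_j\in\R^{\nu_j}$, $1\le j\le2L$, be its noise vectors. The $j$-th noise map vanishes at zero and is Lipschitz with constant $\rho_j=1+\sigma\|g_j\|/\sqrt{\nu_j}$. Hence each coordinate of $\Phi_\sigma(x)$ is Lipschitz in $g_j$, with constant at most
\[
\sigma N^{-1/2}\|x\|\prod_i\|W^{(i)}\|\prod_{j'\ne j}\rho_{j'} .
\]
The $\rho_j$ are independent and $\E\rho_j^2\le(1+\sigma)^2$. Now apply the Gaussian Poincar\'e inequality $\operatorname{Var}f\le\E\|\nabla f\|^2$ to each of the $k$ coordinates.
\end{proof}

\subsection{Convolutional Neural Networks}
A convolutional layer applies one matrix to patches $z_1,\dots,z_T$, and a transformer does the same with tokens. Theorems~\ref{thm:law} and~\ref{thm:rate} apply unchanged. The proof of Theorem~\ref{thm:net} also applies, provided that the benchmark uses jointly Gaussian noise with cross-covariance $\sigma^2\langle z_s,z_t\rangle I_\nu/\nu$ between patches $s$ and $t$. Each patch still receives the noise $\mathcal T_\sigma$, and orthogonal patches receive independent noise.

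This correlation cannot be removed at the same rate. If a network averages the outputs of $T$ identical patches, independent noise divides its mean square error by $T$. By Theorem~\ref{thm:robust} below, matching that error takes at least $b+\frac12\log_2T-O(1)$ bits per weight.

\section{Lower Bounds}
The first lower bound allows the decoder to output any function. It therefore covers pruning, low-rank approximation and distillation as well as quantization.

\begin{theorem}[Arbitrary decoders]\label{thm:robust}
Suppose that, for every $W\in\R^{n\times N}$, a code produces a possibly randomized map $\Psi$ with
\[
\E\|\Psi(x)-Wx\|^2\le D\|W\|_F^2,
\]
where $x\sim\N(0,I_N)$ is independent of $\Psi$. Then on a standard Gaussian matrix $W$ it uses at least $\frac12\log_2(1/D)$ bits per weight in expectation. For the error $D=2\sigma^2+\sigma^4$ of the noisy layer, this is at least $b-\frac12-1.1\sigma^2$.
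\end{theorem}

\begin{proof}
We reduce to Shannon's argument. Let $m$ be the message and $|m|$ its length. The code is prefix-free given $\omega$, and $\omega$ is independent of $W$. So every $\widehat W$ produced from $(m,\omega)$ satisfies
\begin{equation}\label{eq:info}
(\log 2)\,\E|m|\ge I(W;m\mid\omega)=I(W;m,\omega)\ge I(W;\widehat W).
\end{equation}
Take $\widehat W=\E[\Psi(x)x^\top\mid m,\omega]$. Then $\widehat W-W=\E[(\Psi(x)-Wx)x^\top\mid m,\omega,W]$, and Bessel's inequality gives $\E\|\widehat W-W\|_F^2\le DnN$. Hence
\[
I(W;\widehat W)=h(W)-h(W\mid\widehat W)\ge\frac{nN}2\log(2\pi e)-\frac{nN}2\log(2\pi eD).
\]
The last assertion follows from $\frac12\log_2\frac1{2\sigma^2+\sigma^4}=b-\frac12-\frac12\log_2\bigl((1+\sigma^2)(1+\sigma^2/2)\bigr)$.
\end{proof}

The second lower bound determines the additive constant. Its hypothesis holds for every weight quantizer that satisfies the conclusion of Theorem~\ref{thm:net}, but it only involves second moments.

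\begin{theorem}[Optimality of the constant]\label{thm:sharp}
Let $N\ge2$, and let $\mathcal W$ be the set of $N\times N$ matrices with singular values in $[\sigma^{1/4},1]$. Suppose that for every $W\in\mathcal W$ a code produces a matrix $\wW$ such that, for all unit vectors $u$ and $x$, the error $\E\langle u,(\wW-W)x\rangle^2$ is at most the right side of \eqref{eq:second}. Then for some $W\in\mathcal W$ the expected number of bits per weight is at least
\[
b+c_*-\frac Cb-C\,\frac{b+\log N}{N}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:sharp}. Let $R_N(b)$ be the best worst-case rate on $\mathcal W$ among weight quantizers that reproduce the law of the noisy layer on every input. Theorems~\ref{thm:rate} and~\ref{thm:sharp} give
\[
c_*-\frac Cb\le\liminf_{N\to\infty}\bigl(R_N(b)-b\bigr)\le\limsup_{N\to\infty}\bigl(R_N(b)-b\bigr)\le c_* .
\]
We do not determine the exact limit for small $b$.

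\begin{thebibliography}{99}
\bibitem{AT} E. Agustsson and L. Theis. Universally quantized neural compression. \emph{NeurIPS}, 2020.
\bibitem{AGNZ} S. Arora, R. Ge, B. Neyshabur, and Y. Zhang. Stronger generalization bounds for deep nets via a compression approach. \emph{ICML}, 2018.
\bibitem{DiscQuant} J. Chee, A. Backurs, R. Heck, L. Zhang, J. Kulkarni, T. Rothvoss, and S. Gopi. DiscQuant: A quantization method for neural networks inspired by discrepancy theory. \emph{COLT}, 2025.
\bibitem{QuIP} J. Chee, Y. Cai, V. Kuleshov, and C. De Sa. QuIP: 2-bit quantization of large language models with guarantees. \emph{NeurIPS}, 2023.
\bibitem{CT} T. M. Cover and J. A. Thomas. \emph{Elements of Information Theory}. Wiley, second edition, 2006.
\bibitem{Elias} P. Elias. Universal codeword sets and representations of the integers. \emph{IEEE Trans. Inform. Theory}, 21, 1975.
\bibitem{OPTQ} E. Frantar, S. Ashkboos, T. Hoefler, and D. Alistarh. OPTQ: Accurate quantization for generative pre-trained transformers. \emph{ICLR}, 2023.
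\bibitem{GK} G. Golub and W. Kahan. Calculating the singular values and pseudo-inverse of a matrix. \emph{SIAM J. Numer. Anal.}, 2, 1965.
\bibitem{Guo} T. Guo. When does compensating inherited quantization error help? Mean-square guarantees for layer-wise quantization and their limits. arXiv:2610.16020, 2026.
\bibitem{HOP} A. Harbuzova, O. Ordentlich, and Y. Polyanskiy. Price of metric universality in vector quantization is at most 0.11 bit. arXiv:2602.05790, 2026.
\bibitem{HPH} M. Havasi, R. Peharz, and J. M. Hern\'andez-Lobato. Minimal random code learning: Getting bits back from compressed model parameters. \emph{ICLR}, 2019.
\bibitem{HL} M. Hegazy and C. T. Li. Randomized quantization with exact error distribution. \emph{IEEE Information Theory Workshop}, 2022.
\bibitem{HvC} G. E. Hinton and D. van Camp. Keeping the neural networks simple by minimizing the description length of the weights. \emph{COLT}, 1993.
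\bibitem{KSW} D. P. Kingma, T. Salimans, and M. Welling. Variational dropout and the local reparameterization trick. \emph{NeurIPS}, 2015.
\bibitem{LEG} C. T. Li and A. El Gamal. Strong functional representation lemma and applications to coding theorems. \emph{IEEE Trans. Inform. Theory}, 64, 2018.
\bibitem{WaterSIC} E. Lifar, S. Savkin, O. Ordentlich, and Y. Polyanskiy. WaterSIC: Information-theoretically (near) optimal linear layer quantization. arXiv:2603.04956, 2026.
\bibitem{Lu} Y. M. Lu. Householder Dice: A matrix-free algorithm for simulating dynamics on Gaussian and random orthogonal ensembles. \emph{IEEE Trans. Inform. Theory}, 67, 2021.
\bibitem{LS} E. Lybrand and R. Saab. A greedy algorithm for quantizing neural networks. \emph{J. Mach. Learn. Res.}, 22, 2021.
\bibitem{Mad} C. J. Maddison. A Poisson process model for Monte Carlo. In \emph{Perturbations, Optimization, and Statistics}. MIT Press, 2016.
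\bibitem{HIGGS} V. Malinovskii, A. Panferov, I. Ilin, H. Guo, P. Richt\'arik, and D. Alistarh. Pushing the limits of large language model quantization via the linearity theorem. arXiv:2411.17525, 2024.
\bibitem{Muir} R. J. Muirhead. \emph{Aspects of Multivariate Statistical Theory}. Wiley, 1982.
\bibitem{Sil} J. W. Silverstein. The smallest eigenvalue of a large dimensional Wishart matrix. \emph{Ann. Probab.}, 13, 1985.
\bibitem{Wil} J. H. Wilkinson. \emph{The Algebraic Eigenvalue Problem}. Clarendon Press, 1965.
\bibitem{ZZCS} H. Zhang, S. Zhang, I. Colbert, and R. Saab. Provable post-training quantization: Theoretical analysis of OPTQ and Qronos. arXiv:2508.04853, 2025.
\bibitem{SPFQ} J. Zhang and R. Saab. SPFQ: A stochastic algorithm and its error analysis for neural network quantization. arXiv:2309.10975, 2023.
\bibitem{ZZS} J. Zhang, Y. Zhou, and R. Saab. Post-training quantization for neural networks with provable guarantees. \emph{SIAM J. Math. Data Sci.}, 5, 2023. arXiv:2201.11113.
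\end{thebibliography}

\appendix
\section{Useful Lemmata}\label{app:lemmata}
We use two published facts.

\emph{Coding integers} \cite{Elias}. There is a prefix-free code that spends at most $\log_2J+2\log_2(1+\log_2J)+1$ bits on each integer $J\ge1$.

\emph{Poisson functional representation} \cite{LEG,Mad}. Let $P$ have density $f$ with respect to $Q$. Let $Z_1,Z_2,\dots$ be independent samples from $Q$, and let $T_1<T_2<\cdots$ be an independent Poisson process of rate one. Then $J:=\arg\min_jT_j/f(Z_j)$ satisfies
\[
Z_J\sim P,\qquad \E\log_2J\le\KL(P\|Q)\log_2e+2 .
\]
If $f\le F$, then $J$ is found after examining $O(F)$ samples in expectation.

\begin{proof}[Proof of Lemma~\ref{lem:Q}]
One bit tells the decoder whether $\lambda=0$, in which case $z=0$. Otherwise the exponent determines $\hat\lambda:=2^{\lfloor n\log_2\lambda\rfloor/n}$, and $\hat\lambda\le\lambda<2^{1/n}\hat\lambda$. The encoder privately draws
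\[
\mu:=\hat\lambda^{-1}\bigl(z+(\lambda^2-\hat\lambda^2)^{1/2}g\bigr).
\]
It suffices to transmit a vector $Y$ with conditional law $\N(\mu,I_d)$, because then $\hat\lambda Y\sim\N(z,\lambda^2I_d)$. By \eqref{eq:b},
\begin{equation}\label{eq:Omega}
d+\E\|\mu\|^2=\frac{\|z\|^2+d\lambda^2}{\hat\lambda^2}\le4^{1/n}\Bigl(\frac\nu{\sigma^2}+d\Bigr)\le\Omega:=4^{b+1/n}\nu .
\end{equation}

(a) Divide the coordinates into $\lceil d/\ell\rceil$ blocks of length at most $\ell$. Call a block \emph{heavy} if the square norm of $\mu$ on it exceeds $\ell^24^b$. Send one bit per block to indicate this, and split the heavy blocks into single coordinates. Since $\Omega\le2\cdot4^bn$, the expected number of heavy blocks is at most $2n/\ell^2$. The number $S$ of blocks after splitting therefore has $\E S\le4n/\ell$.

Let $v\in\R^r$ be the restriction of $\mu$ to one of these $S$ blocks. Put
\[
k_v:=\lceil r\log_2(1+\|v\|^2/r)\rceil+1,\qquad s:=2^{k_v/r}>1+\|v\|^2/r .
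\]
For $P=\N(v,I_r)$ and $Q=\N(0,sI_r)$ we have
\[
\KL(P\|Q)=\frac r2\log s+\frac{r+\|v\|^2}{2s}-\frac r2\le\frac{k_v}2\log2,\qquad
\sup\frac{dP}{dQ}=s^{r/2}e^{\frac{\|v\|^2}{2(s-1)}}\le(es)^{r/2}.
\]
Apply the Poisson representation, with $Z_j$ equal to $\sqrt s$ times a standard Gaussian vector from the table. Different blocks use independent randomness. The encoder sends $k_v$ and $J$, and the decoder outputs $Z_J$. Given $\mu$, Jensen's inequality bounds the expected cost of this block by $k_v/2+C\log(1+k_v)$ bits.

By concavity, $\sum_vk_v\le d\log_2(1+\|\mu\|^2/d)+2S$. So \eqref{eq:Omega} gives
\[
\E\sum_vk_v\le d\log_2(\Omega/d)+8n/\ell\lesssim n(b+1).
\]
With $k_0=\ell(b+1)$, the inequality $\log(1+k)\le\log(1+k_0)+k/k_0$ now yields
\[
\E\sum_v\log(1+k_v)\lesssim\frac n\ell\log(\ell(b+1)).
\]
Since $\frac d2\log_2(\Omega/d)\le d(b+\frac12\log_2(\nu/d))+1$, the length bound follows. The quantity $(es)^{r/2}$ is bounded in terms of $b$ and $\ell$ on a block that is not heavy, and by $C(1+|v|)$ on a single coordinate. Together with \eqref{eq:Omega}, this gives the running time.

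(b) We follow \cite{AT,HL}. The table provides independent step sizes $\delta_i\eqd2\|g\|$, where $g\in\R^3$, and dithers $u_i$ uniform on $[-\frac12,\frac12]$. Let $k_i$ be the integer nearest to $\mu_i/\delta_i-u_i$, and put $Y_i=\delta_i(k_i+u_i)$. Given $\mu$ and $\delta_i$, the error $Y_i-\mu_i$ is uniform on $[-\delta_i/2,\delta_i/2]$. A coordinate of a uniform point on the unit sphere of $\R^3$ is uniform on $[-1,1]$. Hence $Y_i-\mu_i$ has the law of a coordinate of $g$, and $Y\sim\N(\mu,I_d)$ given $\mu$.

Put $s=1+\Omega/d$. Let $\pi_i(k)$ be the $\N(0,s)$ measure of the interval of length $\delta_i$ centered at $\delta_i(k+u_i)$. This is a distribution on the integers known to the decoder. Arithmetic coding sends $(k_i)_{i\le d}$ with at most $2-\sum_i\log_2\pi_i(k_i)$ bits. Jensen's inequality on the interval gives
\[
-\log\pi_i(k_i)\le\frac12\log(2\pi s)-\log\delta_i+\frac{Y_i^2+\delta_i^2/12}{2s}.
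\]
We have $\E\|Y\|^2\le\Omega$, $\E\delta_i^2=12$ and $\E\log\delta_i=1+\frac12\log2-\frac12\gamma$, where $\gamma$ is Euler's constant. The expected length is therefore at most
\[
2+\frac d2\log_2s+d\Bigl(\frac12\log(2\pi e)-\E\log\delta_1\Bigr)\log_2e\le2+\frac d2\log_2s+0.521\,d .
\]
It remains to note that $s\le4^{1/n}(4^b+1)\nu/d$.
\end{proof}

\begin{lemma}\label{lem:exp}
Under the assumptions of Theorem~\ref{thm:rate}, each exponent sent by BDQ can be coded with at most $C(\log n+\log\log(\kappa/\sigma))$ bits in expectation.
\end{lemma}

\begin{proof}
Fix a step. Let $y\in\R^d$ be its vector and $\lambda=\alpha\|p\|$ its noise level. An integer $j$ can be coded with $C\log(2+|j|)$ bits. By Jensen's inequality, it suffices to prove
\begin{equation}\label{eq:loglambda}
\E|\log\lambda|\lesssim n^2\log(\kappa n/\sigma).
\end{equation}

Step 4 of the algorithm shows that $y$ is a fixed function of $\wW$. One removes the first column, reflects the other columns, transposes, and repeats. Let $P$ be the law of $\wW$, and let $Q$ be the law of an $n\times N$ matrix with independent $\N(0,\kappa^2)$ entries. Under $Q$, each reflection is independent of the columns it acts on, so $y\sim\N(0,\kappa^2I_d)$.

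By Theorem~\ref{thm:law}, $P$ is the law of $AWB$, where $A$ and $B$ are the outer factors in \eqref{eq:law}. Given $B$, its rows are independent Gaussian vectors with covariance $\frac{\sigma^2}n(WB)^\top WB$. Also $\E\|AWB\|_F^2=(1+\sigma^2)^2\|W\|_F^2\le4N\kappa^2$. Convexity of relative entropy gives
\[
\KL(P\|Q)\le2N+nN\log\frac{\kappa^2\sqrt n}{\sigma}-n\,\E\log|\det B| .
\]
The number $|\det B|$ is the product of the distances from each row of $B$ to the span of the preceding rows. Conditionally on those rows, each distance stochastically dominates $\sigma N^{-1/2}|\zeta|$, where $\zeta\sim\N(0,1)$. Since $\E\log|\zeta|\ge-1$, we obtain $\KL(P\|Q)\lesssim n^2\log(\kappa n/\sigma)$.

Apply the variational inequality $\E_P\phi\le\KL(P\|Q)+\log\E_Qe^\phi$ to $\phi=\frac12\log_+(\kappa/\|y\|)$, where $\log_+=\max\{\log,0\}$. Here $\E_Qe^\phi\le1+\E|\zeta|^{-1/2}\le C$, so
\[
\E\log_+(\kappa/\|y\|)\lesssim n^2\log(\kappa n/\sigma).
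\]
In particular $y\ne0$, and hence $\lambda>0$, almost surely. In the other direction, $\|y\|\le\|\wW\|_F$ gives $\E\log_+(\|y\|/\kappa)\lesssim\log n$. Finally, given the state, $y/\lambda$ is Gaussian with identity covariance and a mean of norm at most $\sqrt n/\sigma$. Thus $\E|\log(\|y\|/\lambda)|\lesssim\log(n/\sigma)$. These three bounds imply \eqref{eq:loglambda}.
\end{proof}

\section{Theoretical Analysis for the Optimal Constant}\label{app:sharp}
The hard matrices have random singular vectors and geometrically decaying singular values. The permitted error depends on the singular vectors of $W$, which the decoder does not know. We handle this by revealing a noisy copy of $W$. The copy is accurate enough to locate the singular directions, but too coarse to add much information to $\wW$.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
By enlarging $C$, we may assume that $\Gamma:=\frac14\log(1/\sigma)\ge1$. Then $\Gamma$ and $b$ are comparable. For real $j$ put $t_j:=e^{-\Gamma j/N}$. Let $s_1,\dots,s_N$ be independent, with $s_j$ uniform on $[t_j,t_{j-1/2}]$. Set
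\[
W:=U\operatorname{diag}(s_1,\dots,s_N)V^\top\in\mathcal W,
\]
where $U$ and $V$ are independent Haar orthogonal matrices. Let $\Delta:=\wW-W$. Let $Z$ have independent $\N(0,1/N)$ entries, independent of everything else, and put $X:=W+\sqrt\sigma Z$. By the chain rule,
\begin{equation}\label{eq:chain}
I(W;\wW)=I(W;\wW,X)-I(W;X\mid\wW)\ge h(W)-h(W\mid \wW,X)-I(W;X\mid\wW).
\end{equation}
We estimate the three terms on the right.

\emph{The information in $X$.} The hypothesis gives $\E\|\Delta\|_F^2\le3\sigma^2N$. Since $X-\wW=\sqrt\sigma Z-\Delta$ and Gaussians maximize entropy for a given second moment,
\begin{equation}\label{eq:side}
I(W;X\mid\wW)=h(X\mid\wW)-h(\sqrt\sigma Z)\le\frac{N^2}2\log(1+3\sigma).
\end{equation}

\emph{The conditional entropy.} Let $u_i$ and $v_j$ be the left and right singular vectors of $X$, ordered by decreasing singular value. By Weyl's inequality, both $\|Wv_j\|$ and $\|W^\top u_j\|$ are at most $s_j+2\sqrt\sigma\|Z\|$. We have the standard bound $\E\|Z\|^2\le9$, and $t_j\ge\sigma^{1/4}$ for $j\le N$. So both quantities have root mean square at most $t_j(e^{\Gamma/(2N)}+6\sigma^{1/4})$.

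Given $W$ and $Z$, the vectors $u_i$ and $v_j$ are fixed, and the hypothesis applies to them. Using $\|W\|_F^2\le N$, we get
\[
\E\langle u_i,\Delta v_j\rangle^2\le\frac{\sigma^2\theta}N\,(t_i^2+t_j^2),\qquad
\theta:=\bigl(e^{\Gamma/(2N)}+6\sigma^{1/4}\bigr)^2+\sigma^{3/2}.
\]
Given $\wW$ and $X$, the map $W\mapsto(\langle u_i,\Delta v_j\rangle)_{i,j}$ is an isometry. Bound the entropy of each coordinate by that of a Gaussian, and use $t_i\le1$ on the diagonal. This gives
\begin{equation}\label{eq:cond}
h(W\mid\wW,X)\le\frac{N^2}2\log\frac{2\pi e\sigma^2\theta}N+\sum_{i<j}\log(t_i^2+t_j^2)+N .
\end{equation}

\emph{The entropy of $W$.} We use the classical Jacobian formula for singular values, which underlies the Wishart eigenvalue density \cite{Muir}. The image of Lebesgue measure on $\R^{N\times N}$ under the map to ordered singular values is
\[
J_N\prod_{i<j}(s_i^2-s_j^2)\,ds,\qquad J_N=2^{-N}\prod_{j=1}^N|\mathbb S^{j-1}|^2 ,
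\]
where $|\mathbb S^{j-1}|$ is the area of the unit sphere in $\R^j$. The density of $W$ depends only on its singular values, so
\begin{equation}\label{eq:hW}
h(W)=h(s_1,\dots,s_N)+\log J_N+\sum_{i<j}\E\log(s_i^2-s_j^2).
\end{equation}
Each $s_j$ is uniform on an interval of length at least $e^{-\Gamma}/(2N)$. Hence $h(s_1,\dots,s_N)\ge-N(\Gamma+\log(2N))$. Stirling's formula gives $\log|\mathbb S^{j-1}|=\frac j2\log\frac{2\pi e}j+O(\log(2j))$. Since $\sum_{j\le N}j\log(N/j)=N^2/4+O(N)$, it follows that
\begin{equation}\label{eq:JN}
\log J_N=\frac{N^2}2\log\frac{2\pi e}N+\frac{N^2}4+O(N\log N).
\end{equation}

\emph{Conclusion.} For $i<j$ put $r=e^{-\Gamma(j-i)/N}$. Then
\[
s_i^2-s_j^2\ge t_i^2-t_{j-1/2}^2\ge t_i^2(1-r),\qquad t_i^2+t_j^2\le t_i^2(1+r).
\]
As $\log\coth$ is positive and decreasing on $(0,\infty)$, with integral $\pi^2/8$, we obtain
\begin{equation}\label{eq:pairs}
\sum_{i<j}\log\frac{s_i^2-s_j^2}{t_i^2+t_j^2}\ge-N\sum_{k\ge1}\log\coth\frac{\Gamma k}{2N}\ge-\frac{\pi^2N^2}{4\Gamma}.
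\end{equation}
Moreover, $\sigma^{1/4}=e^{-\Gamma}\le1/\Gamma$ implies $\log\theta+\log(1+3\sigma)\lesssim\Gamma/N+1/\Gamma$. Substituting \eqref{eq:side}--\eqref{eq:pairs} into \eqref{eq:chain} yields
\[
\frac{I(W;\wW)}{N^2}\ge\log\frac1\sigma+\frac14-\frac C\Gamma-C\,\frac{\Gamma+\log N}N .
\]
Now apply \eqref{eq:info}, divide by $\log2$, and use $b=\log_2(1/\sigma)+O(\sigma^2)$. The asserted bound holds on average over $W$, and therefore for some $W\in\mathcal W$.
\end{proof}

\end{document}
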